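# Size-constrained graph partitioning polytope: a short proof of the dimension theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Özsoy and Labbé determined the dimension of the polytope of partitions of a complete graph into cliques with sizes between $F_L\ge 2$ and $F_U$. We give a short, self-contained proof of all cases of their theorem. Provided some feasible partition has at least two parts, one exchange argument shows that every linear function constant on the polytope is a combination of node degrees. The dimension and the equality sets are then read off. The dimension of the $k$-way equipartition polytope, on which the original proof relies, is obtained as a special case.

## 1 Introduction

Clustering models often prescribe a smallest and a largest admissible cluster size, for instance when the clusters are districts or parts of a communication network. If costs are attached to pairs of items, such a model is a linear optimization problem over a polytope of graph partitions. To study the facets of this polytope, one first needs its dimension.

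Özsoy and Labbé [10, Theorems 4.1 and 4.2] found the dimension for all size bounds with lower bound at least 2. (The journal version is [7]; our numbering and comparisons refer to [10].) Their answer has nine cases, and their proof has two separate foundations. When a node can be shifted from one cluster to another, they compare five partitions to show that a valid equation has equal coefficients. When no shift is feasible, they invoke Mitchell's theorem on the $k$-way equipartition polytope [9].

We replace both foundations by one short lemma. Its proof only exchanges nodes, and an exchange is feasible whatever the size bounds are. The lemma leaves two elementary questions: can two clusters of one partition differ in size, and can the number of edges inside clusters vary? No outside theorem is used. The dimension formulas are those of [10], and our contribution is the proof. We do not treat the facet results of [10].

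Section 2 fixes notation, and Section 3 defines the polytope and discusses earlier work. The whole proof is in Section 4. Section 5 records the equality sets.

## 2 Notation

We largely keep the notation of [10]. Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, and let $\delta(u)$ be the set of edges at node $u$. For a vector $z$ and a set $S$ of its indices, put $z(S)=\sum_{i\in S}z_i$.

The parts of a partition $\pi$ of $V$ are its *subcliques*. We call $\pi$ an *sc-partition* if every subclique has at least $F_L$ and at most $F_U$ nodes. We call it *uniform* if all its subcliques have the same size. The vector $w^\pi\in\{0,1\}^E$ has $w^\pi_{u,v}=1$ exactly when $u$ and $v$ share a subclique. Throughout,
$$p=\left\lceil \frac{n}{F_U}\right\rceil,\qquad q=\left\lfloor \frac{n}{F_L}\right\rfloor .$$

## 3 Problem definition and earlier work

The size-constrained graph partitioning problem asks for the optimum of a linear function over
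$$\mathcal P^{lu}=\operatorname{conv}\{w^\pi:\ \pi\text{ is an sc-partition}\}.$$
Several choices of the bounds were studied before [10].

- With no size restriction, $\mathcal P^{lu}$ is the clique partitioning polytope of Grötschel and Wakabayashi [5].
- Ji and Mitchell [6] impose only the lower bound, and Sørensen [11] only the upper bound.
- Two subcliques of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ give the equipartition polytope of Conforti, Rao and Sassano [3].
- The choice $F_L=F_U=n/k$ gives Mitchell's $k$-way equipartition polytope [9].

For non-empty $\mathcal P^{lu}$, we work with the linear space
$$\mathcal A=\{\alpha\in\mathbb R^E:\ \alpha w\text{ is constant on }\mathcal P^{lu}\},$$
which satisfies
$$\dim(\mathcal P^{lu})=\binom n2-\dim(\mathcal A).$$

Caro and Yuster [2] study spaces of this kind under the name *uniformity spaces*. Our description of $\mathcal A$ is an analogue of Berenguer's theorem [1] that all travelling salesman tours have equal cost exactly when the costs form a sum matrix (see also [4]). There are also general algebraic tools for such questions. Wilson and Wong [12] compute diagonal forms of the matrix whose columns are the relabelled copies of a graph. Lee obtains dimensions of symmetric polytopes from the eigenspaces of association schemes (see [8] and the earlier work cited there). The proof below needs none of this machinery.

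We do borrow ideas from [10], and we prove them where they occur. The double exchange in our Lemma 4.2 is that of [10, Lemma 6.3], where it serves only in facet proofs. Coefficients of the form $\lambda_u+\lambda_v$ appear in [10, Proposition 5.4], as a consequence of the dimension theorem. The non-emptiness criterion and the two ways of increasing $w(E)$ used below are also from [10].

## 4 Non-emptiness and dimension of $\mathcal P^{lu}$

As in the dimension theorems of [10], let $F_L\ge2$. There is no sc-partition if $n<F_L$, and replacing $F_U$ by $\min\{F_U,n\}$ changes none of $\mathcal P^{lu}$, $p$ and $q$. We may therefore assume that
$$2\le F_L\le F_U\le n .$$

We use two observations.

**(A)** If each integer $n_i$ ranges over an interval with integer ends $l_i\le h_i$, then $\sum n_i$ takes every integer value from $\sum l_i$ to $\sum h_i$. To see this, raise the $n_i$ one unit at a time.

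**(B)** Moving a node from a subclique of size $s$ to another of size $t\ge s$ increases $w(E)$, namely by $t-(s-1)$.

**Lemma 4.1.** *An sc-partition with $k$ subcliques exists if and only if $p\le k\le q$. A non-uniform one exists if and only if $kF_L<n<kF_U$.*

*Proof.* By (A), an sc-partition with $k$ subcliques exists exactly when $kF_L\le n\le kF_U$, that is, when $p\le k\le q$. If $n=kF_L$ or $n=kF_U$, it must be uniform. If $kF_L<n<kF_U$, then $k\ge2$ because $F_U\le n$. In this case a uniform sc-partition has sizes strictly between $F_L$ and $F_U$, so moving one node gives a non-uniform sc-partition. $\square$

Thus $\mathcal P^{lu}$ is empty if $p>q$, and is a single point if $p=q=1$. In all other cases $q\ge\max\{p,2\}$, and some sc-partition has at least two subcliques. The next lemma is the main step.

**Lemma 4.2.** *Suppose $q\ge\max\{p,2\}$, and let $\alpha\in\mathcal A$. There is a unique $\lambda\in\mathbb R^V$ such that $\alpha_{u,v}=\lambda_u+\lambda_v$ for all $\{u,v\}\in E$. If some sc-partition is non-uniform, then all $\lambda_u$ are equal.*

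*Proof.* Let $s$ and $t$ be the sizes of two subcliques of one sc-partition, chosen with $s\ne t$ if possible. Fix distinct nodes $u,v$, and put $d_x=\alpha_{u,x}-\alpha_{v,x}$ for $x\in V-\{u,v\}$.

Take any disjoint sets $S,T\subseteq V-\{u,v\}$ with $|S|=s-1$ and $|T|=t-1$. Feasibility depends only on sizes, so $S\cup\{u\}$ and $T\cup\{v\}$ are subcliques of some sc-partition. Exchanging $u$ and $v$ gives another sc-partition and changes $\alpha w$ by $d(T)-d(S)$. Hence
$$d(S)=d(T). \tag{4.1}$$
Since $s,t\ge2$, for any distinct $x,y\in V-\{u,v\}$ we can choose $S\ni x$ and $T\ni y$. Equation (4.1) also holds after $x$ and $y$ are exchanged, and this exchange alters $d(S)-d(T)$ by $2(d_y-d_x)$. So $d_x$ does not depend on $x$.

For each node $u$, choose distinct $v,x\in V-\{u\}$ and define
$$\lambda_u=\tfrac12\,(\alpha_{u,v}+\alpha_{u,x}-\alpha_{v,x}). \tag{4.2}$$
We have just shown that changing $x$ does not affect this value. The expression is symmetric in $v$ and $x$, so changing $v$ does not affect it either. Thus $\lambda_u$ depends only on $u$. Computing $\lambda_u$ and $\lambda_v$ in the same triangle $\{u,v,x\}$ gives $\lambda_u+\lambda_v=\alpha_{u,v}$. Any such representation of $\alpha$ satisfies (4.2), which proves uniqueness.

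Finally, $d_x=\lambda_u-\lambda_v$, so (4.1) reads $(s-t)(\lambda_u-\lambda_v)=0$. This proves the last claim. $\square$

**Lemma 4.3.** *Suppose $q\ge\max\{p,2\}$.*

*(i) If some sc-partition is non-uniform, then $\dim(\mathcal A)=1$ when $w(E)$ is constant on $\mathcal P^{lu}$, and $\dim(\mathcal A)=0$ otherwise.*

*(ii) If all sc-partitions are uniform, then $\dim(\mathcal A)=n$ when $p=q$, and $\dim(\mathcal A)=n-1$ when $p<q$.*

*Proof.* (i) By Lemma 4.2, $\mathcal A$ contains only multiples of the all-ones vector. That vector belongs to $\mathcal A$ exactly when $w(E)$ is constant.

(ii) By Lemma 4.2, $\mathcal A$ is isomorphic to the space of those $\lambda\in\mathbb R^V$ for which $\alpha_{u,v}=\lambda_u+\lambda_v$ defines a member of $\mathcal A$. A uniform partition $\pi$ with $k$ subcliques gives
$$\alpha w^\pi=\sum_{u\in V}\lambda_u\,w^\pi(\delta(u))=\Big(\frac nk-1\Big)\lambda(V). \tag{4.3}$$
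If $p=q$, only one value of $k$ occurs, so every $\lambda$ qualifies. If $p<q$, several values occur, so $\lambda$ qualifies exactly when $\lambda(V)=0$. $\square$

We can now prove the two parts of the dimension theorem of Özsoy and Labbé. In the first the number of subcliques is fixed, and in the second it can vary.

**Theorem 4.1.** *Suppose $2\le F_L\le F_U\le n$ and $p=q\ge2$. Let*
$$\mu=\min\{F_U-F_L,\ \ n-qF_L,\ \ qF_U-n\}.$$
*Then*
$$\dim(\mathcal P^{lu})=\begin{cases}\binom n2-n&\text{if }\mu=0,\\[2pt] \binom n2-1&\text{if }\mu=1,\\[2pt] \binom n2&\text{if }\mu\ge2.\end{cases}$$

*Proof.* By Lemma 4.1, every sc-partition has $q$ subcliques, and a non-uniform one exists exactly when $\mu\ge1$. So Lemma 4.3(ii) settles $\mu=0$. For $\mu\ge1$, by Lemma 4.3(i), we need only decide whether $w(E)$ is constant.

Let $\mu=1$. If $F_U-F_L=1$ or $n-qF_L=1$, only the sizes $F_L$ and $F_L+1$ can occur. If $qF_U-n=1$, only $F_U-1$ and $F_U$ can occur. In either case $n$ and $q$ determine the number of subcliques of each size, so $w(E)$ is constant.

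Let $\mu\ge2$. Then $F_L+1\le F_U-1$ and $qF_L+2\le n\le qF_U-2$. By (A), some sc-partition has two subcliques of sizes $s,t$ with $F_L+1\le s\le t\le F_U-1$. Moving a node from the first to the second gives an sc-partition with larger $w(E)$, by (B). $\square$

**Theorem 4.2.** *Suppose $2\le F_L\le F_U\le n$ and $p<q$. Then*
$$\dim(\mathcal P^{lu})=\begin{cases}\binom n2-(n-1)&\text{if }n=pF_U=(p+1)F_L,\\[2pt] \binom n2&\text{otherwise.}\end{cases}$$

*Proof.* By Lemma 4.1, all sc-partitions are uniform exactly when the interval $[n/F_U,\,n/F_L]$ has no integer in its interior. The interval contains $p$ and $p+1$, so this happens exactly when these are its endpoints, that is, when $n=pF_U=(p+1)F_L$. Lemma 4.3(ii) settles that case.

Otherwise Lemma 4.3(i) applies, and we must show that $w(E)$ varies. Take an sc-partition with $p+1$ subcliques, and move the nodes of a smallest subclique one by one into the others. Since $n\le pF_U$, this can be done without exceeding $F_U$, so the final partition is an sc-partition. By (B), each move increases $w(E)$. $\square$

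This completes the proof. Table 1 matches these statements with the nine cases of [10].

| Condition | $\dim(\mathcal P^{lu})$ | Cases in [10] | Example $(n,F_L,F_U)$ |
|---|---|---|---|
| $p=q\ge2$, $\mu=0$ | $\binom n2-n$ | 4.1(i) | $(12,4,5)$ |
| $p=q\ge2$, $\mu=1$ | $\binom n2-1$ | 4.1(ii), (iii-a) | $(13,4,5)$ |
| $p=q\ge2$, $\mu\ge2$ | $\binom n2$ | 4.1(iii-b) | $(10,4,6)$ |
| $p<q$, $n=pF_U=(p+1)F_L$ | $\binom n2-(n-1)$ | 4.2(i-a), (ii-a) | $(12,3,4)$ |
| $p<q$, all other cases | $\binom n2$ | 4.2(i-b), (ii-b), (iii) | $(12,3,5)$ |

Table 1: The dimension for $2\le F_L\le F_U\le n$ and $q\ge\max\{p,2\}$.

The cases of [10] are phrased in terms of remainders. When $p=q$, we have $n-qF_L=n\bmod F_L$ and $qF_U-n=(-n)\bmod F_U$, and these two numbers add up to $q(F_U-F_L)$. This gives the first three rows. The condition in the fourth row says that $q=p+1$ and that both bounds divide $n$. For $p=1$, our normalization gives $F_U=n$, so the condition reduces to $n=2F_L$.

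The first row includes $F_L=F_U=n/k\ge2$ with $k\ge2$, which is Mitchell's dimension theorem [9].

## 5 Equality sets of $\mathcal P^{lu}$

The proof identifies the space $\mathcal A$ itself. It therefore also yields the affine hull, which is treated in [10, Section 5.2].

**Proposition 5.1.** *Suppose $2\le F_L\le F_U\le n$ and $q\ge\max\{p,2\}$. If $\mathcal P^{lu}$ is not full-dimensional, its affine hull is defined by the following linearly independent equations.*

*(i) In dimension $\binom n2-1$: the equation $w(E)=w^\pi(E)$, where $\pi$ is any sc-partition.*

*(ii) In dimension $\binom n2-n$: the equations $w(\delta(u))=n/q-1$ for $u\in V$.*

*(iii) In dimension $\binom n2-(n-1)$: the equations $w(\delta(u))=w(\delta(n))$ for $u=1,\dots,n-1$.*

*Proof.* We take a basis of $\mathcal A$ from the proof of Lemma 4.3. In (i), it is the all-ones vector. In (ii), let $\lambda$ run through the unit vectors $e_u$ of $\mathbb R^V$. In (iii), let $\lambda$ run through the vectors $e_u-e_n$ with $u<n$. The constants in (ii) and (iii) come from (4.3). $\square$
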